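# Robust tensor decomposition via t-SVD: the exact asymptotic minimax error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor decomposition (RTD) estimates a bounded tensor of low tubal rank and a sparse outlier tensor from their sum in Gaussian noise. Existing theory determines its minimax error up to constants or logarithms. We prove an upper bound with an explicit leading constant for element-wise, tube-wise and slice-wise outliers. A lower bound matches it within a factor $1+o(1)$ whenever the rank grows or one of its two terms dominates. The low-rank and outlier costs add, and the outlier cost is the maximum of three explicit quantities. A convex estimator attains the constant in a wide range where outliers dominate.

**Keywords:** Tensor recovery; Tensor SVD; Outliers; Minimax error; Sharp constants

## 1. Introduction

Multi-way measurements often contain dense noise together with a few gross errors. RTD models such data as
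$$Y=L+S+E\in\mathbb R^{d_1\times d_2\times d_3},\tag{1}$$
where $L$ has tubal rank at most $r$ and entries bounded by $\alpha$, $S$ is sparse, and $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

Let $\varrho_r$ and $\varrho_s$ be the rank and sparsity ratios. Wang, Jin and Tang [1] bounded the squared error per entry, with high probability, by
$$1152\sigma^2\varrho_r+288\big(\sigma^2\log(d_1d_2d_3)+\alpha^2\big)\varrho_s$$
for element-wise outliers. For long tubes or slices their bound is $1152\sigma^2\varrho_r+576(\sigma\vee\alpha)^2\varrho_s$. Their minimax lower bound has order $(\sigma\wedge\alpha)^2(\varrho_r+\varrho_s)$.

For matrices, Agarwal, Negahban and Wainwright [2] obtained bounds that match up to constants, including the non-identifiability term $\alpha^2\varrho_s$. Results for partial observations [3,4] and incoherent signals [5] likewise leave constants or logarithms undetermined. Sharp constants are known when a single component is present, such as a sparse vector [6] or a matrix of fixed rank under singular value shrinkage [7]. We know of no published sharp constant for the joint problem (1), even when $d_3=1$.

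Our contributions are as follows.

- We show that the minimax error is asymptotically at most
$$\sigma^2\frac{r(d_1+d_2)}{d_1d_2}+\varrho_s\max\{8\alpha^2,\ 2\alpha^2+\sigma^2,\ t\sigma^2\},$$
where $t$ is the detection level defined in (3) (Theorem 1).
- We prove a matching lower bound (Theorem 2). When $r\to\infty$, it holds for every relative size of the two terms.
- We give a convex estimator that is always within a constant factor of this expression, and attains it in an outlier-dominated range (Theorem 3).

Sections 2 and 3 give the preliminaries and the problem. Section 4 states the minimax bounds, Section 5 treats the convex estimator, and Section 6 concludes. Proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

As in [1], we assume $d_1\ge d_2$. Put $N=d_1d_2d_3$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the matrix spectral norm. The array $X_T$ equals $X$ on $T$ and zero elsewhere. The orthogonal projector onto $U$ is $P_U$, and $P^\perp=\mathrm{Id}-P$. Standard complex Gaussians are circular with $\mathbb E|z|^2=1$. The letters $C,c$ denote absolute constants that may change. Information and message lengths are measured in nats.

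### 2.2. Tensor singular value decomposition

Let $X^{(k)}$ be the $k$th frontal slice of $X$ after the *unitary* Fourier transform along the third mode. The t-SVD consists of the SVDs of these slices. The tubal rank is $r_{\rm t}(X)=\max_k\operatorname{rank}X^{(k)}$, and the tubal nuclear norm is $\|X\|_\star=d_3^{-1/2}\sum_k\|X^{(k)}\|_*$. The t-product $*$ multiplies matrices of tubes by circular convolution.

Let $\|X\|_{(r)}^2$ be the sum, over $k$, of the $2r$ largest squared singular values of $X^{(k)}$. Then
$$\|X\|_{(r)}=\sup\{\langle X,a\rangle:\ \|a\|\le1,\ r_{\rm t}(a)\le2r\}.$$

### 2.3. Results used in the proofs

We use standard volumetric nets, Gaussian tail bounds and extreme singular value bounds [8], together with the following facts.

- **(F1)** [8] If $f_1,\dots,f_M\ge0$ are 1-Lipschitz functions of a standard Gaussian vector, then $(\mathbb E\max_jf_j^4)^{1/4}\le\max_j\mathbb Ef_j+C\sqrt{\log 2M}$.
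- **(F2)** [9] In a dominated model with squared Euclidean loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors.
- **(F3)** [10] If $\xi_\gamma$ is $\gamma\theta$ plus an independent standard Brownian motion at time $\gamma$, and $\mathbb E\|\theta\|^2<\infty$, then $\frac{d}{d\gamma}I(\theta;\xi_\gamma)=\frac12\mathbb E\|\theta-\mathbb E[\theta|\xi_\gamma]\|^2$.
- **(F4)** [11] A $d_1\times d_2$ matrix with independent centered entries of fourth moment at most $p$ has expected spectral norm at most $Cp^{1/4}\sqrt{d_1}$.
- **(F5)** [12] For 1-Lipschitz functions $\psi_g$ of vectors $a_g$ and independent signs, $\mathbb E\sup_a\sum_g\varepsilon_g\psi_g(a_g)\le\sqrt2\,\mathbb E\sup_a\sum_{g,j}\varepsilon_{gj}a_{gj}$.
- **(F6)** [13] A centered Gaussian measure satisfies $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ for symmetric convex sets $A,B$.

## 3. The problem formulation

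### 3.1. The observation model

Partition the entries into $n$ groups of size $m$. The three settings of [1] are:

- Setting 1: single entries, $m=1$.
- Setting 2: tubes, $m=d_3$.
- Setting 3: lateral slices, $m=d_1d_3$.

Let $\Omega$ be the set of groups on which $S\ne0$. For $\alpha,\sigma>0$, $1\le r\le d_2$ and $1\le s\le n/2$, the parameter class is
$$\mathbb A=\{(L,S):r_{\rm t}(L)\le r,\ \|L\|_\infty\le\alpha,\ |\Omega|\le s\}.$$
Put $\varrho_r=r/d_2$, $\varrho_s=s/n$, $\ell=\log(1/\varrho_s)$ and $\theta=L+S$.

### 3.2. The minimax error

We study the same quantity as [1]:
$$\mathsf M=\inf_{\hat L,\hat S}\ \sup_{\mathbb A}\ \frac1N\,\mathbb E\big[\|\hat L-L\|^2+\|\hat S-S\|^2\big].\tag{2}$$
Let $t>0$ solve
$$t-\log(1+t)=2\ell/m,\tag{3}$$
and define
$$\Lambda=\max\{8\alpha^2,\ 2\alpha^2+\sigma^2,\ t\sigma^2\},\qquad \mathsf R_r=\sigma^2\frac{r(d_1+d_2)}{d_1d_2},\qquad \mathsf R_s=\varrho_s\Lambda .$$
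Limits are taken along sequences in which all parameters may vary.

**Assumption 1.** $\varrho_s\to0$ and $\varrho_r\log(2+\alpha/\sigma)\to0$.

**Assumption 2.** $\varrho_r\log(1/\varrho_r)=o(\alpha^2/\sigma^2)$.

For fixed $\alpha/\sigma$, both hold as soon as $\varrho_r,\varrho_s\to0$.

In the lemmas and proofs we rescale to $\sigma=1$ and write
$$D=r(d_1+d_2)d_3,\qquad Q=m\Lambda,\qquad R=D+sQ=N(\mathsf R_r+\mathsf R_s).$$
Note that $Q\ge\max\{m,2\ell,8\alpha^2m\}$. Under Assumption 1, therefore, $Q\to\infty$ and $s=o(R)$.

## 4. Statistical performance: the exact minimax error

### 4.1. Upper bound on the estimation error

We first let a helper who knows the truth send a small amount of advice, and later remove the helper. The two parties share independent randomness.

**Lemma 1.** *Fix $\eta\in(0,1)$. Let $L,W$ be deterministic real or complex $d_1\times d_2$ matrices with $\operatorname{rank}L\le r$. Suppose $Z=L+W+E$, with $E$ standard Gaussian, is observed on a known set $O\supset I^c\times J^c$. Here $I,J$ are known and $r,|I|,|J|\le q$. Put $\beta=q^2\log(e+\|L\|/q)$. Let $w^2$ be the sum of the $r$ largest squared singular values of $W_{I^c\times J^c}$, plus $\|W_{O\setminus(I^c\times J^c)}\|^2$.*

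*There is a protocol, not depending on $L$ or $W$, in which the helper sends a prefix-free message of expected length at most $\eta rd_1+C_\eta\beta$, and the resulting estimate satisfies*
$$\mathbb E\|(\tilde L-L)_O\|^2\le(1+\eta)\,r(d_1+d_2)+C_\eta(\beta+w^2).$$

**Lemma 2.** *Under Assumption 1, there are a splitting $\Omega=\Omega_h\sqcup\Omega_l$ determined by $\Omega$, advice $\mathsf A$ generated from $(L,S,Y)$ and independent randomness, and an estimate $\tilde L(Y,\mathsf A)$ with the following properties, uniformly over finitely supported priors on $\mathbb A$.*

*(I). $I((L,S);\mathsf A\mid Y)=o(R)$.*

*(II). $\mathsf A$ determines $\Omega_h$, and $\mathbb E\|E_{\Omega_l}\|_{(r)}^2=o(R)$ for each fixed $\Omega$.*

*(III). $\mathbb E\|(\tilde L-L)_{\Omega^c}\|^2\le D+o(R)$.*

Call a group $g$ *typical* if
$$\big|\|E_g\|^2-m\big|\le Q^{3/4}\quad\text{and}\quad|\langle E_g,x\rangle|\le Q^{1/4}\|x\|\ \text{ for }x\in\{L_g,S_g\}.$$
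Let $B$ be the set of the other groups. Given $(L,S)$, groups belong to $B$ independently, each with probability at most $p_0=Ce^{-c\sqrt Q}$.

**Lemma 3.** *Under Assumption 1, let $(L,S,E)$ and $(L',S',E')$ each follow (1) with a prior on $\mathbb A$, coupled so that they give the same $Y$. Then $a=L-L'$ satisfies $\mathbb E\|a\|^4\le CR^2$ and $\mathbb E\|a_B\|^2=o(R)$, uniformly over priors and couplings.*

**Theorem 1.** *Under Assumption 1, in each of the three settings,*
$$\mathsf M\le(1+o(1))(\mathsf R_r+\mathsf R_s).$$

### 4.2. Minimax lower bounds

**Theorem 2.** *Under Assumptions 1 and 2, in each of the three settings,*
$$\mathsf M\ge(1-o(1))\max\{\mathsf R_r,\ (1-1/r)\mathsf R_r+\mathsf R_s\}.$$
*If $\Lambda\sim t\sigma^2$, the factor $1-1/r$ can be omitted. Consequently,*
$$\boxed{\ \mathsf M\sim\sigma^2\frac{r(d_1+d_2)}{d_1d_2}+\varrho_s\max\{8\alpha^2,\ 2\alpha^2+\sigma^2,\ t\sigma^2\}\ }$$
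*whenever $r\to\infty$, or $\mathsf R_r/\mathsf R_s$ tends to $0$ or $\infty$, or $\Lambda\sim t\sigma^2$.*

By (3), $t\sim2\ell/m$ if $m=o(\ell)$, and $t\to0$ if $\ell=o(m)$. This gives the following.

**Corollary 1.** *Fix $\alpha$ and $\sigma$, and let $\varrho_r,\varrho_s\to0$.*

*(I). In Setting 1, and in Setting 2 with $d_3=o(\ell)$,*
$$\mathsf M\sim\mathsf R_r+2\sigma^2\varrho_s\log(1/\varrho_s)/m.$$

*(II). Let $r\to\infty$. In Setting 3, and in Setting 2 with $\ell=o(d_3)$,*
$$\mathsf M\sim\mathsf R_r+\varrho_s\max\{8\alpha^2,\ 2\alpha^2+\sigma^2\}.$$

**Remark 1 (The three outlier costs).** An outlier can conceal a sign change in $L$, at cost $8\alpha^2$ per entry. It can overwrite part of $L$, at cost $2\alpha^2+\sigma^2$. It can also hide among the largest noise groups, at cost $t\sigma^2$. Theorem 1 shows that combining these actions gains nothing to first order. In Corollary 1(II), the worst action changes at $\sigma^2=6\alpha^2$.

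**Remark 2 (Relation to earlier work).** Bounds up to constants [1,2] cannot distinguish this maximum from a sum. We claim no novelty for the separate constants $2\log(1/\varrho_s)$ and $r(d_1+d_2)$, which are familiar from [6,7]. The contribution is the joint formula.

Several proof ideas are borrowed. They are Gaussian conditioning from message passing [14,15], random sparsification [16], replicas and small side information from Bayesian matrix estimation [17], and the independent-blocks prior [6].

## 5. A convex estimator

Rescale to $\sigma=1$, and set
$$\tau^2=m(\alpha^2+1+t)+4\alpha\sqrt{m\ell}+Q^{3/4},\qquad\lambda=4\sqrt{d_1d_3}.$$
We screen the groups and then solve one convex program:
$$\hat S_g=Y_g\mathbf 1\{\|Y_g\|>\tau\},\qquad \hat L=\operatorname*{argmin}_{\|X\|_\infty\le\alpha}\ \tfrac12\|Y-\hat S-X\|^2+\lambda\|X\|_\star.\tag{4}$$
This estimator does not use $r$. Thresholding before a low-rank fit is also considered in [2].

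**Theorem 3.** *For all parameters in Section 3.1, the maximal risk of (4), normalized as in (2), is at most $C(\mathsf R_r+\mathsf R_s)$. It is at most $(1+o(1))\mathsf R_s$ if $\varrho_s\to0$, $\mathsf R_r=o(\mathsf R_s)$ and $\min\{\alpha^2,t\sigma^2\}=o(\Lambda)$.*

The last condition holds in both parts of Corollary 1.

## 6. Conclusion

We have determined the leading constant of the minimax error of RTD for all three outlier patterns. Two questions remain open. For bounded $r$ and comparable $\mathsf R_r$ and $\mathsf R_s$, our bounds may differ by $\mathsf R_r/r$. Outside the range of Theorem 3, we do not provide an efficient estimator attaining the constant.

## Appendix A. Proof of Lemma 1

### A.1. A deterministic inequality

Let $\Pi,\Pi'$ project onto the ranges of a matrix $L_0$ and of $L_0^*$. Let $P,P'$ be orthogonal projectors such that $\|Px\|\ge c_0\|x\|$ on the first range and $\|P'x\|\ge c_0\|x\|$ on the second. Write
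$$L_{21}=P^\perp L_0P',\qquad L_{12}=PL_0P'^\perp,\qquad L_{22}=P^\perp L_0P'^\perp.$$
We claim that if $P^\perp G=-L_{21}$ and $G'P'^\perp=-L_{12}$, then
$$\|L_0-PL_0P'\|^2\le\|G\|^2+\|G'\|^2+c_0^{-2}\big(\|\Pi G\|^2+\|G'\Pi'\|^2\big).\tag{5}$$

Let $A=(P\Pi)^+$ be the pseudoinverse. Then $A=\Pi AP$, $\|A\|_{\rm op}\le1/c_0$ and $L_0=APL_0$. Moreover, $PA$ projects orthogonally onto a subspace of the range of $P$.

Put $X=P^\perp A$ and $X'=(\Pi'P')^+P'^\perp$, so that $L_{22}=XL_{12}=L_{21}X'$. Since $A^*\Pi G=(PA)G-X^*L_{21}$,
$$\|X^*L_{21}\|\le\|PG\|+\|\Pi G\|/c_0 .$$
The symmetric bound holds for $L_{12}X'^*$. Hence
$$\|L_{22}\|^2=\langle L_{12}X'^*,X^*L_{21}\rangle\le\|PG\|^2+\|G'P'\|^2+c_0^{-2}\big(\|\Pi G\|^2+\|G'\Pi'\|^2\big).$$
Adding $\|L_{21}\|^2+\|L_{12}\|^2$ proves (5).

### A.2. The protocol

Let $L_0,Z_0,E_0$ be the submatrices on $I^c\times J^c$. The helper first sends $\lceil\beta/q^2\rceil$.

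To *send* a matrix with at most $C_\eta q^2$ entries and norm at most $\|L\|$ will mean to specify it within Frobenius distance $q$. By a fixed net, this costs at most $C_\eta\beta$. At the same cost, a subspace of dimension at most $r$ in a space of dimension at most $C_\eta q$ can be specified with its projector accurate to $q/(q+\|L\|)$ in spectral norm.

**Initialization.** Share a list of independent uniformly random subspaces $H$ of the space indexed by $I^c$, of dimension $\min\{|I^c|,\lceil c\eta d_1+Cr\rceil\}$. By Gaussian singular value bounds, each $H$ satisfies $\|P_Hx\|\ge2c_0\|x\|$ on the range of $L_0$ with probability at least $1/2$, for some $c_0=c_0(\eta)>0$.

The helper names the first such $H$. It then names a subspace $U_0\subset H$ from a $1/2$-net that approximates the range of $P_HL_0$. The expected cost is $O(r\dim H+1)$, and $\|P_{U_0}x\|\ge c_0\|x\|$ on the range of $L_0$.

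Construct $V_0$ from $L_0^*$ in the same way. Both spaces have dimension at most $r$, and their total cost is at most $\eta rd_1+Cr^2$. Set $U_{-1}=V_{-1}=\{0\}$.

**Round $k=0,\dots,T$.** The number $T=T(\eta)$ is chosen below. Extend the orthonormal basis of $V_{k-1}$ to a basis $\mathbf V_k$ of $V_k$. The helper sends the coordinates of $P_{U_{k-1}}L_0v$ for the new basis vectors $v$. With a fresh standard Gaussian vector $g_v$, the statistician forms
$$y_v=P_{U_{k-1}}^\perp Z_0v+(\text{the received }P_{U_{k-1}}L_0v)+P_{U_{k-1}}g_v .$$
Apart from $W$ and rounding, this equals $L_0v+\gamma_v$, where
$$\gamma_v=P_{U_{k-1}}^\perp E_0v+P_{U_{k-1}}g_v.$$

The matrix $X_k=[L_{I^c,J},\,L_0\mathbf V_k]$ has rank at most $r$. The helper names a net subspace $K$, of dimension at most $r$, that contains its rows up to total error $q$. Let $K_i$ be obtained from $K$ by zeroing the coordinates in $J$ that are unobserved in row $i$.

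The statistician projects row $i$ of $[Z_{I^c,J},(y_v)_{v\in\mathbf V_k}]$ onto $K_i$, which uses only observed entries. Call the result $\hat X_k$. Let $U_{k+1}$ be the span of $U_k$ and the last $\dim V_k$ columns of $\hat X_k$.

Simultaneously, the same procedure applied to $Z^*$ gives $\hat X_k'$ and $V_{k+1}$. By induction, $\dim U_k,\dim V_k\le2^kr$.

### A.3. The error

Before round $k$, the construction depends on $E_0$ only through $E_0P_{V_{k-1}}$ and $P_{U_{k-1}}E_0$. By induction, given these and all other randomness used so far, $P_{U_{k-1}}^\perp E_0P_{V_{k-1}}^\perp$ is standard Gaussian on its block. The new vectors $\gamma_v$ are therefore standard Gaussian, independent of each other and of the past. It follows that
$$\Gamma=[E_{I^c,J},\gamma_{v_1},\gamma_{v_2},\dots],$$
padded with independent Gaussian columns, has i.i.d. standard Gaussian entries.

For a fixed net subspace $K$, let $N_K$ be obtained by projecting row $i$ of the corresponding initial columns of $\Gamma$ onto $K_i$. Its rows are independent and centered, so
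$$\mathbb E\|N_K\|^2\le rd_1,\qquad\mathbb E\|\Pi N_K\|^2\le r\operatorname{tr}\Pi\le r^2.$$
Let $\Delta_k$ be $\hat X_k-X_k$ with unobserved entries set to zero. For the chosen $K$, we have $\|\Delta_k-N_K\|^2\le C_\eta(w^2+q^2)$.

Let $G_k$ be the last $\dim V_k$ columns of $\Delta_k$, multiplied by $\mathbf V_k^*$. Define $\Delta_k'$ and $G_k'$ symmetrically, with $G_k'$ of the same shape as $L_0$. Put
$$\Phi=\max_k(\|\Delta_k\|^2+\|\Delta_k'\|^2),\qquad\Psi=\max_k(\|\Pi G_k\|^2+\|G_k'\Pi'\|^2).$$
There are at most $e^{C_\eta\beta}$ net subspaces in all, so (F1) gives
$$\mathbb E\Phi\le(1+\eta)r(d_1+d_2)+C_\eta(\beta+w^2),\qquad\mathbb E\Psi\le C_\eta(\beta+w^2).\tag{6}$$

By construction, $P_{U_{k+1}}^\perp(L_0P_{V_k}+G_k)=0$, and symmetrically. Hence the nonincreasing sequence
$$e_k=\|P_{U_k}^\perp L_0\|^2+\|L_0P_{V_k}^\perp\|^2$$
has $e_1\le\Phi/c_0^2$. The helper names a $k\in[1,T]$ with $e_k-e_{k+1}\le\Phi/(c_0^2T)$.

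Put $P=P_{U_{k+1}}$ and $P'=P_{V_{k+1}}$. The helper sends $L_{I,J}$ and the coordinates of $PL_0P'$. These estimate the blocks $I\times J$ and $I^c\times J^c$. The other two blocks are read from $\hat X_k$ and $\hat X_k'$.

Apply (5) with
$$G=G_k-L_0(P'-P_{V_k}),\qquad G'=G_k'-(P-P_{U_k})L_0.$$
The two subtracted terms have total squared norm $e_k-e_{k+1}$. Therefore
$$\|(\tilde L-L)_O\|^2\le(1+\eta)\Phi+2c_0^{-2}\Psi+\frac{1+\eta^{-1}+2c_0^{-2}}{c_0^2T}\Phi+2q^2 .$$
Choose $T$ so that the fraction is at most $\eta$, apply (6), and replace $\eta$ by $\eta/5$. ∎

## Appendix B. Proof of Lemma 2

We apply Lemma 1 with $q=\kappa r$ to each real Fourier slice and to one slice of each conjugate pair. The integer $\kappa$ will satisfy
$$\kappa^2\varrho_r\log\big(e+(1+\alpha)/\varrho_r\big)\to0.\tag{7}$$
By Jensen's inequality, the numbers $\beta$ sum to at most $q^2d_3\log(e+\alpha d_1/r)=o(D)$. Suppose the numbers $w^2$ have expected sum $o(R)$. Letting $\eta\to0$ slowly then gives total length $o(R)$ and error $D+o(R)$.

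**Setting 3.** Take $\Omega_h=\Omega$ and send it. The cost is $O(s\ell)=o(R)$, because $\ell\le\log d_2$ and $Q\ge d_1$. Replace the corrupted slices by fresh noise. The new signal $L_{\Omega^c}$ has tubal rank at most $r$, so Lemma 1 applies with $\kappa=1$, $I=J=\emptyset$ and $W=0$.

**Settings 1 and 2.** By passing to subsequences, it suffices to treat two cases.

- (a) $s\ell=o(R)$. Take $p=1$, and let $\kappa\to\infty$ slowly enough for (7).
- (b) $R=O(s\ell)$. Take $p=1/\ell$ and $\kappa=\lceil\ell^{16}\rceil$. Here $m,Q,\alpha^2=O(\ell)$ and $\varrho_r=O(\varrho_s\ell)$, so (7) holds.

Let $I$ and $J$ index the $q$ horizontal and the $q$ lateral slices containing the most outliers, with ties broken by index. Let $\Omega_h$ consist of the outliers in these slices. Every horizontal or lateral slice then contains at most $s/q$ groups of $\Omega_l$.

*Step 1: a moment bound.* Let $X$ be supported on $\Omega_l$, with independent centered groups. Suppose each Fourier coefficient of each $X_g$ has fourth moment at most $(v/d_3)^2$.

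The entries of $X^{(k)}$ are independent and centered. Expanding the trace shows that $\mathbb E\operatorname{tr}(X^{(k)}X^{(k)*})^2$ is at most the expected sum of the fourth powers of its row and column norms. A row or column containing $j$ groups contributes at most $C(jv/d_3)^2$. The sum is thus at most $C(v/d_3)^2s^2/q$. Cauchy–Schwarz gives
$$\mathbb E\|X\|_{(r)}^2\le Csv\kappa^{-1/2}.\tag{8}$$
For $X=E_{\Omega_l}$ we may take $v=Cm$, which proves the bound in (II).

*Step 2: the heavy positions.* Send $I$ and $J$, at cost $Cq\log(e+d_1/q)=o(D)$, and then send $\Omega_h$. In case (a), the latter costs $O(s\ell)$. In case (b), there are at most $\kappa D=O(\kappa s\ell)$ candidate groups, so it costs $O(s\log\ell)$. Both costs are $o(R)$.

*Step 3: the large outliers.* Send $\Omega_b=\{g:\|\theta_g\|>10\sqrt Q\}\subset\Omega$. To bound its cost, put $F=\{g:\|Y_g\|>5\sqrt Q\}$ and note that $\mathbb P(\|E_g\|>4\sqrt Q)\le\varrho_s^9$. Thus $\mathbb E|F|\le2s$, and each group lies in $\Omega_b\setminus F$ with probability at most $\varrho_s^9$. The conditional entropy of $\Omega_b$ given $Y$ is therefore $O(s)$.

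Replace these groups by fresh noise. The data become $L+W+E^\circ$, where $E^\circ$ is standard Gaussian and independent of $(L,S)$. The tensor $W$ is determined by $(L,S)$, is supported on $\Omega$, and satisfies $\|W_g\|\le11\sqrt Q$.

*Step 4: the heavy values.* In Setting 2, declare the tubes in $\Omega_h$ unobserved. In Setting 1, send $W_g$ rounded to an integer for each $g\in\Omega_h$, and subtract it. This costs $O(s\log Q)=o(R)$ and leaves squared error at most $s$.

*Step 5: the light values.* Select each $g\in\Omega_l$ independently with probability $p$. Sending the selected set costs $O(ps\log(e/(p\varrho_s)))=o(R)$.

For each selected $g$, reveal $W_g+\kappa^{1/8}z_g$, where $z_g$ is standard Gaussian and private to the helper. A Gaussian channel carries at most its input energy divided by twice its noise variance. These values therefore carry information at most $CsQ\kappa^{-1/4}=o(R)$.

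Subtract $1/p$ times each revealed value from the data. Given $(L,S)$, the remaining perturbation $X$ on $\Omega_l$ has independent centered groups and is independent of $E^\circ$. Bound (8) applies with $v=C\kappa^{1/4}m$ in case (a), and with $v=C\ell^2mQ\kappa^{1/4}$ in case (b). In both cases $\mathbb E\|X\|_{(r)}^2=o(R)$.

Now apply Lemma 1, conditionally on $(L,S)$ and the sampling in Step 5. The numbers $w^2$ sum to at most $\|X\|_{(r)}^2+s$, so Parseval's identity on each tube gives (III). Shared randomness is included in $\mathsf A$ at no cost, and the chain rule gives (I). ∎

## Appendix C. Proofs of Lemma 3 and Theorem 1

Put $x_g=(\|E_g\|^2-m(1+t))_+$. Equation (3) implies $t\ge2\sqrt{\ell/m}$. Chernoff's bound with parameter $t/(2+2t)$ then gives $\mathbb P(x_g>y)\le\varrho_se^{-y/(4\sqrt m)}$. Hence
$$\|E_g\|^2\le2Q+x_g,\qquad\mathbb Ex_g\le4\varrho_s\sqrt m,\qquad\mathbb E\sum_gx_g\le4s\sqrt Q.\tag{9}$$
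Primes denote the corresponding objects for another triple.

### C.1. Proof of Lemma 3

Let $T=\Omega\cup\Omega'$. Since $\|a_g\|^2\le4\alpha^2m\le Q/2$, we have $\|a_T\|^2\le sQ$. Outside $T$ we have $a=E'-E$, so
$$\|a_{T^c}\|^2\le\|a\|\big(f(E)+f(E')\big),\qquad f(E)=\|E\|_{(r)}+\max_{|T'|\le2s}\|E_{T'}\|.$$
Thus $\|a\|\le\sqrt{sQ}+f(E)+f(E')$. The function $f$ is 2-Lipschitz. By (9) and $\mathbb E\|E\|_{(r)}^2\le CD$, it satisfies $\mathbb Ef^2\le CR$. Now (F1) gives the fourth moment bound.

In Setting 3, $n\le Q$, so $\mathbb E\|a_B\|^2\le np_0Q=o(R)$.

In Settings 1 and 2, condition on $(L,S)$, and let $\varepsilon$ be a tensor of independent signs. Each slice $(\varepsilon_B)^{(k)}$ has independent centered sub-Gaussian entries with fourth moments at most $Cp_0$. Its spectral norm has mean at most $Cp_0^{1/4}\sqrt{d_1}$ by (F4), and third moment at most $Cd_1^{3/2}$. By Cauchy–Schwarz, $\mathbb E\|\varepsilon_B\|_{(r)}^2\le Cp_0^{1/8}D$.

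Let $\Xi$ be the supremum of
$$\sum_g\big(\mathbf 1\{g\in B\}-\mathbb P(g\in B\mid L,S)\big)\|u_g\|^2$$
over tensors $u$ with $r_{\rm t}(u)\le2r$, $\|u\|_\infty\le2\alpha$ and $\|u\|\le\rho$. Symmetrization and (F5) give $\mathbb E\Xi\le\zeta\rho\sqrt R$, where $\zeta=C\sqrt Qp_0^{1/16}\to0$. Taking $\rho^2=R/\zeta$, we obtain
$$\mathbb E\|a_B\|^2\le p_0\mathbb E\|a\|^2+\mathbb E\Xi+\rho^{-2}\mathbb E\|a\|^4=o(R).\qquad∎$$

### C.2. Proof of Theorem 1

By (F2), it suffices to bound the unnormalized Bayes risk by $R+o(R)$, uniformly over finitely supported priors.

*Step 1: the advice barely changes the posterior mean of $\theta$.* Let $\xi_\gamma$ be as in (F3). For $\gamma\le1$, the observation $\xi_\gamma/\sqrt\gamma$ follows (1) with parameter $\sqrt\gamma(L,S)\in\mathbb A$.

Write the uniform bound in Lemma 2(I) as $\delta^2R$, where $0<\delta\to0$. Generate the advice at time $\gamma_0=1-\delta$. Apply (F3) conditionally on $\xi_{\gamma_0}$, with and without $\mathsf A$:
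$$\begin{aligned}\frac12\int_{\gamma_0}^1\mathbb E\big\|\mathbb E[\theta|\xi_\gamma,\xi_{\gamma_0},\mathsf A]-\mathbb E[\theta|\xi_\gamma]\big\|^2d\gamma&=I(\theta;\xi_1|\xi_{\gamma_0})-I(\theta;\xi_1|\xi_{\gamma_0},\mathsf A)\\&\le I(\theta;\mathsf A|\xi_{\gamma_0})\le\delta^2R.\end{aligned}$$
The integrand is therefore at most $2\delta R$ for some $\gamma\in[\gamma_0,1]$. Observing $\xi_\gamma$ in place of $\xi_1$ can only increase the Bayes risk, and rescaling changes it by a factor $1+o(1)$.

We may thus work in model (1) with a sigma-field $\mathcal G\supset\sigma(Y)$ for which $\Omega_h$ and an estimate $\tilde L$ satisfying Lemma 2(III) are measurable, and
$$\mathbb E\|\mathbb E[\theta|\mathcal G]-\mathbb E[\theta|Y]\|^2=o(R).\tag{10}$$

*Step 2: replicas.* Draw $(L',S')$ independently from the posterior given $Y$ alone. Put $E'=Y-\theta'$ and $a=L-L'$. The Bayes risk is
$$\tfrac12\mathbb E\sum_g\Delta_g,\qquad\Delta_g=\|a_g\|^2+\|S_g-S_g'\|^2.$$
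Suppose $(\chi,u)$ and $(\chi',u')$ are i.i.d. given $Y$, with $\chi\in\{0,1\}$. Since $\mathbb E\langle\chi u,\chi'u'\rangle\ge0$,
$$\tfrac12\mathbb E\chi\chi'\|u-u'\|^2\le\mathbb E\chi\chi'\|u\|^2.\tag{11}$$
By (9) and Lemma 3, the following quantities and their primed versions have expectation $o(R)$:
$$\sum_gx_g,\qquad Q|\Omega\cap B|,\qquad sQ^{3/4},\qquad\|a_B\|^2,\qquad\sqrt{sQ}\,\|a_B\|.\tag{12}$$

*Step 3: groups in $\Omega\setminus\Omega'$.* Here $S_g+E_g=E_g'-a_g$. There are three cases.

- If $g\in B$, then $\Delta_g\le C(Q+x_g+x_g')$.
- If $g\notin B\cup B'$, then $\|S_g\|\le C\sqrt Q$. Expanding $\|\theta_g+E_g\|^2=\|L_g'+E_g'\|^2$ gives $\|\theta_g\|^2\le\alpha^2m+CQ^{3/4}$. Hence $\Delta_g\le8\alpha^2m+CQ^{3/4}$.
- If $g\in B'\setminus B$, use $\|S_g\|^2=\|E_g'-a_g\|^2-\|E_g\|^2-2\langle S_g,E_g\rangle$. This gives $\Delta_g\le tm+C(Q^{3/4}+x_g'+\sqrt Q\|a_g\|)$.

By (12) and symmetry, the groups in exactly one of $\Omega,\Omega'$ contribute at most $Q\,\mathbb E|\Omega\setminus\Omega'|+o(R)$ to the Bayes risk.

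*Step 4: groups in $\Omega\cap\Omega'$.* Apply (11) with $\chi=\mathbf 1\{g\in\Omega\}$ and $u=(L_g,L_g+E_g)$, for which $\|u-u'\|^2=\Delta_g$. A typical group has $\|u\|^2\le(2\alpha^2+1)m+CQ^{3/4}$, and every group has $\|u\|^2\le C(Q+x_g)$. The contribution is at most $Q\,\mathbb E|\Omega\cap\Omega'|+o(R)$.

Steps 3 and 4 together contribute at most $sQ+o(R)$.

*Step 5: the remaining groups.* Put $\chi_g=\mathbf 1\{g\notin\Omega\cup B\}$. Discard $B\cup B'$ by (12), apply (11) to $u=\theta_g-\mathbb E[\theta_g|Y]$, and then use (10). It remains to show that
$$\mathbb E\sum_g\chi_g\|\theta_g-\mathbb E[\theta_g|\mathcal G]\|^2\le D+o(R).\tag{13}$$

Draw $(L'',S'')$ independently from the posterior given $\mathcal G$, and let $\mathbb E''$ average over this draw. Put $b=\theta-\theta''=E''-E$. Then
$$\theta_g-\mathbb E[\theta_g|\mathcal G]=\mathbb E''[b_g\mathbf 1\{g\notin\Omega''\}]+\mathbb E''[b_g\mathbf 1\{g\in\Omega''\}].\tag{14}$$

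For $g\notin\Omega$, the first term is $L_g-\mu_g$ times a number in $[0,1]$, where $\mu_g=\mathbb E[L_g\mid\mathcal G,\ g\notin\Omega]$. Among $\mathcal G$-measurable estimates, $\mu_g$ minimizes the squared error on the event $g\notin\Omega$. Comparison with $\tilde L$ bounds the total contribution of the first term by $D+o(R)$.

By Jensen's inequality, the second term contributes at most
$$\mathbb E\sum_{g\in\Omega''\setminus(\Omega\cup B)}\|b_g\|^2.$$
Since $\Omega_h''=\Omega_h$, all these groups lie in $\Omega_l''$. Those in $B''$ contribute $o(R)$ by (9) and (12). For the others, $\|S_g''\|\le C\sqrt Q$, and
$$\|b_g\|^2=\|E_g\|^2-\|E_g''\|^2+2\langle E_g'',b_g\rangle\le CQ^{3/4}+2|\langle E_g'',L_g-L_g''\rangle|.$$
Finally,
$$\sum_{g\in\Omega_l''}|\langle E_g'',L_g-L_g''\rangle|\le\|L-L''\|\max_{\varepsilon_g=\pm1}\Big\|\sum_{g\in\Omega_l''}\varepsilon_gE_g''\Big\|_{(r)}.$$
The maximum is over at most $2^s$ sign patterns. By Lemma 2(II) and (F1), its second moment is $o(R)+O(s)=o(R)$. Lemma 3 and Cauchy–Schwarz show that the second term of (14) contributes $o(R)$.

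The triangle inequality in $L^2$ now gives (13). The Bayes risk is thus at most $D+sQ+o(R)$. ∎

## Appendix D. Proof of Theorem 2

### D.1. A prior with risk $(1-o(1))D$

We first construct $H\in\mathbb R^{r\times r\times d_3}$ with $\|H\|_\infty\le\alpha/4$ that equals $c\alpha\sqrt{rd_3}$ times a t-orthogonal tensor.

Take the real tube whose unnormalized Fourier coefficients are $e^{\pi ik^2/d_3}$ for $0<k<d_3/2$, their conjugates at $-k$, and $1$ at the remaining frequencies. Its entries are $O(d_3^{-1/2})$. Indeed, van der Corput's second derivative estimate bounds $\sum_ke^{\pi i(k^2+2jk)/d_3}$ by $C\sqrt{d_3}$ over any interval of length at most $d_3$. Take the outer product of this tube with the orthogonal $r\times r$ cosine transform matrix, whose entries are at most $\sqrt{2/r}$ in size, and rescale.

Put $k_i=\lfloor d_i/r\rfloor$ and fix $\omega>0$. Draw $r\times r\times d_3$ tensors $F_i$ ($i\le k_1$) and $F_j'$ ($j\le k_2$) with independent centered Gaussian entries, of variances $\omega^2/k_2$ and $\omega^2/k_1$ respectively. Let $L$, padded with zeros, have blocks
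$$L_{ij}=(H+F_i)*H^{-1}*(H+F_j')=H+F_i+F_j'+F_i*H^{-1}*F_j'.$$
Then $r_{\rm t}(L)\le r$.

Let $\bar F,\bar F'$ be the averages of the $F_i$ and of the $F_j'$. Put $u=(\alpha^2k_2)^{1/4}\to\infty$ and $v=C\omega^4/(u^2k_1)$. Condition on the event $\mathcal E$ that:

1. $\|F_i\|_\infty\le u\omega/\sqrt{k_2}$ and $\|F_j'\|_\infty\le u\omega/\sqrt{k_1}$ for all $i,j$;
2. $k_1k_2\|\bar F\|^2$ and $k_1k_2\|\bar F'\|^2$ are at most $2\omega^2r^2d_3$;
3. the blocks $F_i*H^{-1}*F_j'$ have entries at most $\alpha/4$ in size and total squared norm at most $2Nv$.

The bounds in condition 1 are $o(\alpha)$, so eventually $\|L\|_\infty\le\alpha$ on $\mathcal E$.

Each of the at most $D$ scalar constraints in condition 1 has probability $1-o(1)$. Given $F'$ satisfying its constraints, every entry in condition 3 is centered Gaussian with variance at most $v$. Assumption 2 gives $\alpha^2/v\gg\log k_2$, so each entry violates its constraint with probability $o(1/k_2)$. Each Frobenius constraint has probability at least $1/2$.

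Apply (F6), first in $F$ and then in $F'$. Since $N/k_2=O(D)$, we get $\mathbb P(\mathcal E)\ge e^{-o(D)}$.

The tensor $\Theta$ with blocks $(F_i-\bar F)+(F_j'-\bar F')$ is, before conditioning, isotropic Gaussian with variance $\omega^2$ on a space of dimension $(k_1+k_2-2)r^2d_3\sim D$. Let $L^\circ$ have blocks $H+\Theta_{ij}$. On $\mathcal E$ we have $\|L-L^\circ\|^2=o(D)$.

Consider the reference model $Y=L^\circ+E$ without conditioning. Its posterior is Gaussian with variance $\omega^2/(1+\omega^2)$ in each direction of that space. A centered ball has the largest Gaussian measure among its translates. Hence, for any estimator and fixed $\delta\in(0,1)$, the event
$$\|\hat L-L^\circ\|^2\le(1-\delta)D\,\omega^2/(1+\omega^2)$$
has reference probability at most $e^{-c\delta^2D}$.

The law of $(F,F',Y)$ under our prior has relative entropy at most $\log(1/\mathbb P(\mathcal E))+o(D)=o(D)$ with respect to the reference law. By data processing, the event has probability at most $(o(D)+\log2)/(c\delta^2D)=o(1)$ under our prior. Letting $\delta\to0$ and $\omega\to\infty$ gives risk at least $(1-o(1))D$.

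### D.2. Priors for $8\alpha^2$ and $2\alpha^2+1$

Put $k=\lceil\varrho_sd_2\rceil$ and $k'=\lceil\sqrt{kd_2}\rceil$, so that $k\ll k'\ll d_2$. Let $P$ be a lateral slice equal to $\alpha$ on $\lfloor s/k\rfloor$ groups and zero elsewhere.

We have $k\lfloor s/k\rfloor\sim s$. This is exact if $k=1$ or in Setting 3. Otherwise, $s/k\ge d_1/2\to\infty$.

*Concealed signs.* Let $\theta$ equal $P$ on $k'$ fixed slices. Obtain $L$ by negating a uniformly random set of $k$ of them, and put $S=\theta-L$. The data are independent of this set, so the Bayes risk is
$$8k\|P\|^2(1-k/k')\sim8\alpha^2sm.$$

*Overwriting.* Let $L$ equal $\pm P$ on $k$ fixed slices, with one common uniform sign. On its support, draw $\theta$ independently with i.i.d. $\mathcal N(0,\omega^2)$ entries, and put $S=\theta-L$. The Bayes risk per affected entry is $2\alpha^2+\omega^2/(1+\omega^2)$. Let $\omega\to\infty$.

Both priors use tubal rank one and $o(d_2)$ slices. If $r\ge2$, place an independent copy of the prior of D.1, with rank $r-1$, on the remaining slices. The Bayes risks add, giving
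$$(1-o(1))\big[(1-1/r)D+sm\max\{8\alpha^2,2\alpha^2+1\}\big].\tag{15}$$

### D.3. A prior for $t$

Since $\Lambda\ge1$, we need only treat $t\ge1/2$. Then $m=O(\ell)$ and $mt\asymp\ell$.

Form $s$ disjoint blocks of $\nu=\lfloor1/\varrho_s\rfloor$ groups. Independently in each block, choose one group uniformly. Place in it a uniformly oriented vector of squared length $(1-3\delta)mt$, where $\delta\in(0,1/3)$ is fixed.

Suppose $L$ is known and subtracted. The likelihood ratio $\phi(y)$ of a planted group against pure noise increases with $\|y\|$. Since its null mean is one,
$$\phi(y)\le1/\mathbb P(\chi_m^2\ge\|y\|^2).$$
A planted group has $\|y\|^2\le x:=m(1+(1-2\delta)t)$ with probability $1-o(1)$.

By Stirling's formula, the $\chi_m^2$ density at $m(1+z)$ is at least
$$c\,m^{-1/2}(1+z)^{-1}e^{-m(z-\log(1+z))/2}.$$
Integrate over $[x,x+1]$, where eventually $z\le(1-\delta)t$. Convexity and (3) give $\mathbb P(\chi_m^2\ge x)\ge c\varrho_s^{1-\delta}/\ell$. Thus the planted group satisfies $\phi\le M:=C\ell\varrho_s^{\delta-1}=o(\nu)$ with probability $1-o(1)$.

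Under pure noise, $\phi\mathbf 1\{\phi\le M\}$ therefore has mean $1-o(1)$ and variance at most $M$. By Chebyshev's inequality, the likelihood ratios of the other groups in the block sum to at least $\nu/2$ with probability $1-o(1)$. So the posterior probability of the true group tends to zero.

An independent posterior draw thus selects a different group with probability $1-o(1)$. The Bayes risk, which is half the expected squared distance to that draw, is at least $(1-3\delta-o(1))mt$ per block.

Now draw $L$ independently from the prior of D.1 with rank $r$. Revealing $S$ when estimating $L$, and revealing $L$ when estimating $S$, can only reduce the risk. Letting $\delta\to0$ gives the lower bound $(1-o(1))(D+smt)$.

Together with D.1 and (15), this proves the lower bounds of Theorem 2. The asymptotic equivalence follows from Theorem 1. ∎

## Appendix E. Proof of Theorem 3

Call $g$ *flagged* if $\|Y_g\|>\tau$, and let $T$ be the set of flagged groups in $\Omega$. Then
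$$Y-\hat S-L=E_{T^c}+W,$$
where $W_g=-L_g$ on $T$, $W_g=S_g$ on $\Omega\setminus T$, and $W_g=-\hat S_g$ outside $\Omega$. The error $\hat S-S$ equals $L+E$ on $T$ and $-W$ elsewhere.

A clean group is flagged only if $\langle E_g,L_g\rangle>2\alpha\sqrt{m\ell}$ or $x_g>Q^{3/4}$. By (9), this has probability at most $\varrho_s^2+4\varrho_sQ^{-1/4}$. Hence
$$\mathbb E\|W_{\Omega^c}\|^2\le CsQ(\varrho_s+Q^{-1/4}).\tag{16}$$
On $\Omega$, both $\|W_g\|^2$ and $\|\hat S_g-S_g\|^2$ are at most $C(Q+x_g)$.

Let $\mathbb B=\{X:\max_k\|X^{(k)}\|_{\rm op}\le4\sqrt{d_1}\}$. Gaussian concentration gives $\mathbb E\operatorname{dist}^2(E,\mathbb B)\le Cd_2d_3$. By Jensen's inequality, the same bound holds when a fixed set of entries of $E$ is zeroed. Applying (F1) over the subsets of $\Omega$ gives
$$\mathbb E\operatorname{dist}^2(E_{T^c},\mathbb B)\le C(D+s).$$

Put $h=\hat L-L$. Split each $h^{(k)}$ into a part of rank at most $2r$ and a part whose row and column spaces are orthogonal to those of $L^{(k)}$. The nuclear norm is additive between $L^{(k)}$ and the second part. Hence, for $X\in\mathbb B$,
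$$\langle X,h\rangle+\lambda(\|L\|_\star-\|\hat L\|_\star)\le C\sqrt D\,\|h\|.$$
First-order optimality in (4) now gives
$$\|h\|^2\le\langle W,h\rangle+\zeta\|h\|\tag{17}$$
for a random variable $\zeta$ with $\mathbb E\zeta^2\le C(D+s)$. Thus $\|h\|\le\|W\|+\zeta$, and the unnormalized risk is at most $CR$.

Under the additional conditions, $\mathbb E\zeta^2$, the bound (16) and the contribution of $\Omega\cap B$ are all $o(R)$. Also $\tau^2=m(\alpha^2+1+t)+o(Q)$. A typical outlier satisfies $\|L_g+E_g\|^2\le(\alpha^2+1)m+o(Q)$. If it is not flagged, it also satisfies $\|\theta_g\|^2\le(\alpha^2+t)m+o(Q)$. Passing to subsequences leaves two cases.

- If $t=o(\Lambda)$, each typical outlier contributes at most $m\max\{2\alpha^2+1,8\alpha^2\}+o(Q)$ to $\|W\|^2+\|\hat S-S\|^2$.
- If $\alpha^2=o(\Lambda)$, then $\langle W_\Omega,h\rangle\le2\alpha\sqrt{sm}\,\|W\|$, so (17) gives $\mathbb E\|h\|^2=o(R)$. Each typical outlier contributes at most $m\max\{1,t\}+o(Q)$ to $\|\hat S-S\|^2$.

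In both cases the risk is at most $(1+o(1))sQ$. ∎
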